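# Replica Symmetry Breaking Condition and the Typical Number of Minima in Gaussian Landscapes with Convex Confinement

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a particle in an $N$-dimensional Gaussian landscape with smooth isotropic increments, held by a uniformly convex confining potential. No symmetry of the confinement is assumed, only dimension-free boundedness and continuity of its Hessian. We attach to the model an explicit number $\kappa$, which for the radial confinements of Fyodorov and Williams exceeds one exactly under their condition for zero-temperature replica symmetry breaking. They found that this condition makes the *mean* number of minima exponential in $N$. We prove that for $\kappa>1$ the *actual* number of minima is exponential in $N$, with probability exponentially close to one. These minima are separated by extensive barriers, and can be found arbitrarily close to the ground state in energy per degree of freedom. For the radial confinements just mentioned, and for quadratic and separable ones, the threshold is sharp: if $\kappa<1$ there is exactly one stationary point with probability exponentially close to one. The value of the quenched complexity is not determined.

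## 1. Introduction and General Discussion

The low-temperature phase of a glassy system is usually pictured as a landscape with exponentially many valleys. Most calculations behind this picture evaluate the mean number of minima by the Kac–Rice formula. The mean of an exponentially large quantity may, however, come from exponentially rare samples, and it then gives no lower bound for a typical one. In this paper we obtain such a bound for a single particle in a random potential.

The energy of the particle at $x\in\mathbb R^N$ is
$$H(x)=W(x)+V(x),\tag{1}$$
where $W=W_N$ is a deterministic confinement and $V$ is a centered Gaussian field with
$$\mathbb E\,[V(x)-V(y)]^2=2N\Big[f(0)-f\Big(\frac{|x-y|^2}{2N}\Big)\Big],\qquad f(0)-f(t)=\int_0^\infty(1-e^{-\tau t})\,\nu(d\tau).\tag{2}$$
Throughout, $\nu$ is a fixed nonzero measure on $(0,\infty)$ with $\int(\tau+\tau^4)\,\nu(d\tau)<\infty$. This covers the nonconstant isotropic covariances that are valid in all dimensions and for which $f$ has four derivatives at zero. It also covers the usual logarithmic and power-law long-range models.

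The mean number of stationary points for $W=\mu|x|^2/2$ was found by Fyodorov [2]. Fyodorov and Williams [1] treated $W=NU(|x|^2/2N)$ with $U'>0$ and $U''\ge0$. Writing $\mu(q)=U'(q/2)$, they found that the mean numbers of stationary points and of minima are both exponentially large precisely when
$$\mu\big(-f'(0)/f''(0)\big)<\sqrt{f''(0)},\tag{3}$$
and they identified (3) with the instability of the replica symmetric solution at zero temperature. They also remarked that the typical count is the quantity of real interest, but was out of reach.

The annealed theory has since been developed much further. It now describes saddles of given index [3], the critical window [4, 5], long-range fields [6] and the trivial phase [5, 7]. Ben Arous, Bourgade and McKenna [8] removed the rotational symmetry for quadratic confinements $x\cdot Dx/2$, and showed that the annealed threshold is set by $N^{-1}\mathrm{Tr}\,D^{-2}$. Chen, Lu and Sen [9] obtained an annealed formula for $p$-spin fields in separable potentials. For the elastic manifold, Ben Arous and Kivimae [10] studied the relation of the threshold to replica symmetry breaking rigorously.

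Less is known about typical samples. The second moment method works for certain spherical spin glasses [11, 12]. For the present model with quadratic confinement, a replica calculation by Lacroix-A-Chez-Toine, Le Doussal and Ros [13] predicts that the typical number of stationary points has the same threshold as the mean but is exponentially smaller. A direct second moment argument should therefore fail. The multiple valley theorems [14, 15, 16] produce many distant points of nearly optimal energy, but such points need not lie near distinct local minima. A random quadratic form on the sphere has exponentially many of them and only two minima. Moreover, under full replica symmetry breaking the Hessian near the ground state is expected to have no spectral gap [17, 18].

We now describe our results. Write $\mathrm{tr}=N^{-1}\mathrm{Tr}$, and let $g$ always denote a centered Gaussian vector with covariance $I/N$, independent of everything else. We assume that $W\in C^3(\mathbb R^N)$, that $\nabla W(0)=0$, and that $D(x)=\nabla^2W(x)$ has the following two properties.

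**(W1)** $D(x)\succeq\mu_0I$ everywhere, and $\|D(x)\|\le C_R$ for $|x|\le R\sqrt N$ and every $R$. Here $\mu_0>0$ and $C_R$ do not depend on $N$.

**(W2)** For every $R$,
$$\lim_{r\to0}\ \limsup_{N\to\infty}\ \sup_{|z|\le R\sqrt N}\ \mathbb E\sup_{|x-z|\le r\sqrt N}\big|(D(x)-D(z))g\big|=0 .$$

These properties are preserved under finite sums. As shown in Appendix A, they hold for three basic classes:

- *radial* confinements $NU(|x|^2/2N)$, with $U\in C^3[0,\infty)$, $U'>0$ and $U''\ge0$;
- *quadratic* confinements $x\cdot Dx/2$, with $\mu_0\preceq D\preceq C$;
- *separable* confinements $\sum_iu_i(x_i)$, with $u_i\in C^3$, $u_i'(0)=0$, $\mu_0\le u_i''\le C$ and $|u_i'''|\le C$.

Following Larkin's approximation [19], replace the random force by a constant one with the same law. The particle then rests at the point $x_g$ defined by $\nabla W(x_g)=\sqrt{N|f'(0)|}\,g$. Put
$$\kappa_N=f''(0)\,\mathbb E\,\mathrm{tr}\,D(x_g)^{-2}.\tag{4}$$
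For radial confinements $\kappa_N$ converges, and its limit exceeds one if and only if (3) holds. For quadratic ones $\kappa_N$ is the parameter of [8].

**Theorem 1.** *Assume (2), (W1), (W2) and $\liminf\kappa_N>1$. For every $\alpha>0$ there is $c>0$ such that, for large $N$, the following holds with probability at least $1-e^{-cN}$. The function $H$ has at least $e^{cN}$ local minima such that:*

1. *their energies are at most $\min H+\alpha N$;*
2. *their mutual distances are at least $c\sqrt N$;*
3. *every continuous path joining two of them rises at least $cN$ above the energies of both endpoints.*

For the converse we need to control atypical values of $g$. We assume that, uniformly in $0\le s\le1$,
$$\mathbb E\det\big(I+sf''(0)D(x_g)^{-2}\big)^{1/2}\le e^{Ns\kappa_N/2+o(N)}.\tag{5}$$
This holds in each of the three basic classes.

**Theorem 2.** *Assume (2), (W1), (W2) and (5), and let $\#_s$ be the number of stationary points of $H$. If $\limsup\kappa_N\le1$, then $N^{-1}\ln\#_s\to0$ in probability. If $\limsup\kappa_N<1$, then $\#_s=1$ with probability at least $1-e^{-cN}$, for some $c>0$ and all large $N$.*

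In the radial model, therefore, a typical sample has exponentially many minima if and only if (3) holds, and the same is true of stationary points. Theorem 1 covers the whole range $\kappa>1$, for short-range and long-range disorder alike, and is our main contribution. Theorem 2 is a first moment result of a familiar kind [5, 7, 8, 23], included to show sharpness.

The proof of Theorem 1 uses neither a second moment nor a Parisi formula. It has two parts.

In Section 2.3 we compare two perturbations that preserve the law of the ground state energy. One is a random translation, as in the statistical tilt symmetry of [20], and the other is a partial resampling of the disorder. When $\kappa>1$, the first raises the energy of each candidate region more than the second. The two can have the same global effect only if there are $e^{ctN}$ distant points within energy $tN$ of the ground state, with $c$ independent of $t$.

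In Sections 2.4 and 2.5 we turn these points into minima. We plant a narrow well by an injective transformation of the disorder, whose cost is much smaller than the entropy $ctN$. Different plantings must then often lead to the same landscape, which consequently has many wells. Undoing one planting leaves the other wells intact.

Planting is a standard device in random constraint satisfaction [21], and the passage from sensitivity to disorder to multiple valleys goes back to [14]. The examples are checked in Appendix A, the random matrix estimates are collected in Appendix B, and the cost of planting is computed in Appendix C.

## 2. From the mean number of stationary points to the typical number of minima

### 2.1 Conventions and regularity of the landscape

We multiply $H$ by a constant so that $f''(0)=1$, and take $V(0)=W(0)=0$. We then replace $H(x)$ by $N^{-1}H(\sqrt Nx)$, and likewise $V$ and $W$. Hessians are unchanged, while energies and distances become of order one. "With high probability" means with probability tending to one as $N\to\infty$, all other parameters being fixed. We write $B_R=B(0,R)$ for closed balls.

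We use the standard Gaussian tools [24, 25]: concentration of Lipschitz functions and of extrema, Borell's isoperimetric inequality, and the Cameron–Martin formula. We also use the Sudakov–Fernique inequality: of two Gaussian fields with the same mean, the one with larger increment variances has the smaller expected minimum. Finally, put $w(T)=\mathbb E\sup_{x\in T}g\cdot x$. Sudakov's minoration says that an $r$-separated subset of $T$ has at most $\exp(CNw(T)^2/r^2)$ points.

Let $\mathcal V(d\tau,x)$ be centered Gaussian, white in $\tau$, with covariance $N^{-1}e^{-\tau|x-y|^2/2}\nu(d\tau)$. We realize $V(x)$ as $\int[\mathcal V(d\tau,x)-\mathcal V(d\tau,0)]$ and write $V[\varphi](x)=\int\varphi(\tau)\mathcal V(d\tau,x)$. With $\zeta=-V[\tau]$, a computation of covariances gives
$$\nabla^2H(x)=D(x)+\zeta(x)I+X(x).\tag{6}$$
At a fixed point, $\nabla V$, $\zeta$ and $X$ are independent. The gradient has the law of $\sqrt{|f'(0)|}\,g$, the scalar $\zeta$ has variance $1/N$, and $X$ is a GOE matrix with $\mathbb EX_{ij}^2=(1+\delta_{ij})/N$.

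Consider a centered Gaussian field on a bounded subset of $\mathbb R^{2N}$, with variance at most $s^2/N$ and increment variances at most $s^2|x-y|^2/N$. By comparison with a linear field, its supremum exceeds $s(C+t)$ with probability at most $e^{-Nt^2/2}$. We apply this to $(x,j)\mapsto\nabla^kV(x)[j,\dots,j]$ for $k\le3$, and to $\zeta$ and its gradient. This is where the fourth moment of $\nu$ enters. Covering dyadic balls by unit balls gives $|\nabla V(x)|\le C\sqrt{\ln(2+|x|)}$ for all $x$. Hence we can fix $R$ so that, with probability at least $1-e^{-cN}$,
$$\begin{gathered}H(x)>1\ \text{ and }\ x\cdot\nabla H(x)>0\quad\text{outside }B_{R-2},\\ \|\nabla^kV\|\le C\ \ (k\le3),\qquad|\zeta|+|\nabla\zeta|\le C\quad\text{on }B_R .\end{gathered}\tag{7}$$
We also take $R$ so large that $x_g\in B_{R-2}$ when $|g|\le3$. Put
$$E_N=\mathbb E\min_{B_R}H\le0,\qquad S_t=\{x\in B_R:\ H(x)\le E_N+t\}.$$
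By concentration, $\min H-E_N\to0$ in probability.

Since $\mathrm{tr}(D(x)-D(z))^2=\mathbb E|(D(x)-D(z))g|^2$, condition (W2) makes $D$ asymptotically equicontinuous on $B_R$ in the normalized Hilbert–Schmidt norm. The map $g\mapsto x_g$ is Lipschitz by (W1). Isoperimetry therefore gives, for each $\delta>0$ and large $N$,
$$\mathbb P\big(|\mathrm{tr}\,D(x_g)^{-2}-\kappa_N|>\delta\big)\le e^{-c(\delta)N}.\tag{8}$$

### 2.2 The mean density of stationary points, and the phase with a single minimum

For a positive matrix $D$ define
$$\Sigma(D)=\frac12\max_{s\ge0}\big[\mathrm{tr}\ln(1+sD^{-2})-s\big],\qquad\zeta_c(D)=\min_{u\ge0}\big[u+\mathrm{tr}(D+u)^{-1}\big].\tag{9}$$
The maximum is attained in $[0,1]$, so $\Sigma(D)\le\frac12(\mathrm{tr}\,D^{-2}-1)_+$.

Let $\#(\mathcal A)$ count the stationary points $x\in B_R$ for which $(x,\zeta(x),X(x))$ belongs to a Borel set $\mathcal A$. We apply the Kac–Rice formula [26, Ch. 6] and change variables from $x$ to $\nabla W(x)$. With $D=D(x_g)$ this gives
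$$\mathbb E\,\#(\mathcal A)=\mathbb E\Big[\mathbf 1_{B_R}(x_g)\,\frac{|\det(D+\zeta+X)|}{\det D}\,\mathbf 1_{\mathcal A}(x_g,\zeta,X)\Big].$$
The Cauchy–Schwarz inequality in $X$ and Lemma B1 yield, for each fixed $\eta\in(0,1)$,
$$\mathbb E\,\#(\mathcal A)\le e^{2\eta N+o(N)}\,\mathbb E_g\Big[\mathbf 1_{B_R}(x_g)\,e^{N\Sigma(D)}\int e^{-N(\zeta-\zeta_*)^2/4}\,\mathbb P_X\big((x_g,\zeta,X)\in\mathcal A\big)^{1/2}d\zeta\Big],\tag{10}$$
where $\zeta_*=\zeta_*(D,\eta)$ is defined in that lemma.

**Proof of Theorem 2.** The bracket in the definition of $\Sigma$ is uniformly Lipschitz in $s$. Thus for any event $\mathcal B$,
$$\mathbb E\,e^{N\Sigma(D)}\mathbf 1_{\mathcal B}\le e^{o(N)}\max_{0\le s\le1}e^{-Ns/2}\,\mathbb E\det(1+sD^{-2})^{1/2}\mathbf 1_{\mathcal B}.$$
The first assertion follows from (5), (7), (10) and Markov's inequality.

Suppose now that $\kappa_N\le1-2c$, and take $\mathcal B=\{\mathrm{tr}\,D^{-2}>1-c\}$. The quantity being maximized is at most $e^{CsN-c'N}$ by (8), and at most $e^{-csN+o(N)}$ by (5). So $\mathcal B$ makes an exponentially small contribution to (10) when $\eta$ is small.

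Outside $\mathcal B$ we have $\Sigma(D)=0$ and $\zeta_*=\mathrm{tr}\,D^{-1}+O(\eta)$. Choose $\theta$ small, then $\delta\ll\theta$, then $\eta\ll\delta^2$. The region $|\zeta-\mathrm{tr}\,D^{-1}|>\delta$ contributes an exponentially small amount. In the remaining region, apply Lemma B3 with $n=1$ to the single matrix $D-\theta$. Except with probability $e^{-N\delta^2/4}$,
$$D+\zeta+X\succeq\zeta+\theta-\mathrm{tr}(D-\theta)^{-1}-\delta\ge c\theta-C\theta^2-2\delta>0 .$$
With probability exponentially close to one, every stationary point is therefore a nondegenerate minimum. By (7) and the Poincaré–Hopf theorem there is exactly one. ∎

From now on we assume $\liminf\kappa_N>1$, and we no longer assume (5).

**Lemma 3.** *There is $\kappa_0>0$ such that, for every $\delta>0$, with high probability all local minima $x$ of $H$ satisfy*
$$\mathrm{tr}\,D(x)^{-2}\ge1+\kappa_0,\qquad\zeta(x)\ge\zeta_c(D(x))-\delta .$$

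**Proof.** By (8), the event $\mathrm{tr}\,D(x_g)^{-2}<1+\kappa_0$ has probability at most $e^{-c'N}$, with the same $c'$ for all small $\kappa_0$. On this event $\Sigma(D)\le\kappa_0/2$. Its contribution to (10) tends to zero if $\kappa_0\le c'$ and $\eta$ is small. On the complement, if $\zeta<\zeta_c-\delta$, Lemma B2(a) gives $\mathbb P_X(D+\zeta+X\succeq0)\le e^{-cN^2}$. This contribution also tends to zero. ∎

### 2.3 The entropy of almost optimal configurations

**Proposition 4.** *There are $r_0,c_1,t_1>0$ such that, for each fixed $t\in(0,t_1]$, with high probability $S_t$ contains an $r_0$-separated set of at least $e^{c_1tN}$ points. The constants depend only on $\nu$, the bounds in (W1) and (W2), and a lower bound for $\liminf\kappa_N-1$.*

**Proof.** Fix a small $\eta>0$ and put $\delta=\eta^3$. In this proof $c$ and $C$ do not depend on $\eta$. By (W2) we can choose $r\le\delta$ so that the seminorms
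$$\Delta_z(v)=\sup_{|x-z|\le r}|(D(x)-D(z))v|$$
satisfy $\mathbb E\Delta_z(g)\le\delta$ for $z\in B_R$ and large $N$. Then $\mathbb E\Delta_z(Jg)\le\delta\|J\|$ for every matrix $J$. Indeed, if $\|J\|\le1$, then $g$ has the law of $Jg$ plus an independent centered vector, and Jensen's inequality applies.

Next choose $r_0\ll\eta r$, and then any sufficiently small $\epsilon\le r_0^2$. Let $\mathcal Z$ be a deterministic $r_0$-net of $B_{R-1}$ with $e^{O(N)}$ points. We work on the event (7). When convenient we replace $g$ by its projection on $B_2$, which changes the expectations below by $o(1)$.

*Step 1. The Hessian near a point of the net.* For $z\in\mathcal Z$ let $D$, $\zeta$, $X$ and $A=D+\zeta+X$ denote the values at $z$. Call $z$ *admissible* if
$$|\nabla H(z)|\le Cr_0,\qquad\mathrm{tr}\,D^{-2}\ge1+\kappa_0/2,\qquad\zeta\ge\zeta_c(D)-\delta.\tag{11}$$
For such $z$, let $u$ be the largest solution of $u+\mathrm{tr}(D+u)^{-1}=\max(\zeta,\zeta_c(D))$, and put
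$$P=D+u,\qquad b=\mathrm{tr}\,D^2P^{-2}.$$
We have $\mathrm{tr}\,P^{-2}\le1$, so the second condition in (11) gives $u\ge c$. Also $u\le C$.

Let $\bar D$ and $\bar A$ be the averages of $\nabla^2W$ and $\nabla^2H$ with respect to the same, arbitrary, probability measure on $B(z,r)$. By (7), $\|\bar A-\bar D-\zeta-X\|\le C\delta$. For a small constant $c'$, consider the three families of matrices
$$P+(1+c')(\bar D-D),\qquad P-c'(\bar D-D),\qquad\bar D+u-\sqrt\eta\,\bar D^2 .$$
All their members $P'$ lie between $\mu_0/2$ and $C$. We compare $P'^{-1}$ with its value at $\bar D=D$ by the resolvent identity, using $\bar D^2-D^2=\bar D(\bar D-D)+(\bar D-D)D$ and the bound on $\mathbb E\Delta_z(Jg)$. For the first two families this gives
$$\mathbb E\sup g\cdot P'^{-1}g\le\mathrm{tr}\,P^{-1}+C\delta .$$
For the third, the right side becomes $\mathrm{tr}\,P^{-1}+\sqrt\eta\,b+C\eta$.

These families depend on the disorder only through $\zeta$, which is independent of $X$. We apply Lemma B3 conditionally on $\zeta$, with $n$ fixed and large enough for a union bound over $\mathcal Z$. Recall that $|u+\mathrm{tr}\,P^{-1}-\zeta|\le\delta$, and put $c_*=c'/(1+c')$. With high probability, every admissible $z$ has a subspace $F$ of bounded dimension, with orthogonal projection $\Pi$, such that all the averages satisfy
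$$c_*A-C\delta-C_\eta\Pi\ \preceq\ \bar A\ \preceq\ c_*^{-1}A+C\delta+C_\eta\Pi,\tag{12}$$
$$\bar D^2\ \preceq\ b+C\sqrt\eta+\eta^{-1/2}\bar A+C_\eta\Pi.\tag{13}$$
Here we used that a bounded quadratic form which is nonnegative on $F^\perp$ is at least $-\delta-C_\delta\Pi$ on the whole space.

At most doubling its dimension, we make $F$ invariant under the spectral projection of $A$ on $(\eta,\infty)$. Let $\mathcal H$ be the intersection of $F^\perp$ with the range of that projection. By (12),
$$j\cdot\bar Aj\ge c\eta|j|^2\quad(j\in\mathcal H),\qquad j\cdot\bar Aj\le C\eta|j|^2+C_\eta|\Pi j|^2\quad(j\in\mathcal H^\perp).\tag{14}$$
Let $G$ and $\bar G$ be the inverses of the compressions of $A$ and $\bar A$ to $\mathcal H$, extended by zero. Their norms are at most $C/\eta$, and $\bar G-G=\bar G(A-\bar A)G$. The matrix $G$ differs from $A^{-1}\mathbf 1_{A>\eta}$ by a matrix of bounded rank. By Lemma B2(b) and a union bound, with high probability all admissible $z$ satisfy
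$$|\mathrm{tr}\,G-\mathrm{tr}\,P^{-1}|+|\mathrm{tr}\,D^2G-\mathrm{tr}\,D^2P^{-1}|\le C\eta^{1/3}.\tag{15}$$

*Step 2. Resampling the disorder.* We claim that with high probability, for all $z\in\mathcal Z$ and all positive multiples $s\le C\epsilon$ of $\eta\epsilon$,
$$\mathbb E_g\min_{x\in B(z,r)}\big[H(x)+\sqrt s\,g\cdot x\big]\ge E_N-\frac s2\zeta(z)-C\eta s.\tag{16}$$
Put $s_1=(1+\eta)s$, and let $V'$ be built from an independent copy of $\mathcal V$. The landscape
$$H+V[e^{-s_1\tau/2}-1]+V'\big[\sqrt{1-e^{-s_1\tau}}\big]$$
has the law of $H$ once its value at the origin, which is of order $N^{-1/2}$, is subtracted. Its minimum on $B_R$ has mean $E_N$ and variance $O(1/N)$. So the conditional mean of this minimum given $\mathcal V$ is $E_N+o(1)$ with high probability.

Since $|e^{-t/2}-1+t/2|\le t^{3/2}$, the supremum bound of Section 2.1 shows that the second term equals $s_1\zeta(x)/2+O(s^{3/2})$ uniformly on $B_R$. On $B(z,r)$ the increment variances of the third term are
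$$\frac2N\int(1-e^{-s_1\tau})(1-e^{-\tau|x-y|^2/2})\,\nu(d\tau)\ge\frac{s_1}N(1-Cs_1-Cr^2)|x-y|^2\ge\frac sN|x-y|^2 .$$
Restricting the minimum to $B(z,r)$ and applying the Sudakov–Fernique inequality proves (16).

*Step 3. Translating the confinement.* Fix the disorder and an admissible $z$. For $x\in B(z,2r_0)$ let $\hat x$ minimize $H$ on $(x+\mathcal H)\cap B(z,r)$. Since $|\nabla H(x)|\le Cr_0$, (14) gives $|\hat x-x|\le Cr_0/\eta$. Thus $\hat x\in B(z,r/2)$ and $\nabla H(\hat x)\perp\mathcal H$. Let $\mathcal M$ be the set of all these points $\hat x$.

Take $y,y'\in\mathcal M$, put $j=y-y'$, and average the Hessians along the segment between them. Then $\bar Aj\perp\mathcal H$. Write $j=j_1+j_2$ with $j_1\in\mathcal H$ and $j_2\in\mathcal H^\perp$. By (14),
$$j\cdot\bar Aj=j_2\cdot\bar Aj_2-j_1\cdot\bar Aj_1\le C\eta|j|^2+C_\eta|\Pi j|^2 .$$
Inserting this in (13), we obtain
$$|\nabla W(y)-\nabla W(y')|^2\le b'|y-y'|^2+C_\eta|\Pi(y-y')|^2,$$
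where $b'=b+O(\sqrt\eta)$ may be taken to be a multiple of $\eta$. Set $s=b'\epsilon$. The field $g\cdot\Pi y$ has expected supremum $O(N^{-1/2})$, so the Sudakov–Fernique inequality gives
$$\mathbb E_g\inf_{\mathcal M}\big[H+\sqrt\epsilon\,g\cdot\nabla W\big]\ge\mathbb E_g\inf_{y\in\mathcal M}\big[H(y)+\sqrt s\,g\cdot y\big]-o(1).\tag{17}$$

We now restore the directions in $\mathcal H$ on both sides. Let $x\in B(z,2r_0)$, $y=\hat x$ and $j=x-y\in\mathcal H$. Taylor's formula gives, for suitable averages $\bar A$ and $\bar D$,
$$W(x+\sqrt\epsilon g)+V(x)\ge H(y)+\sqrt\epsilon\,g\cdot\nabla W(y)+\tfrac12j\cdot\bar Aj+\sqrt\epsilon\,j\cdot\bar Dg+\tfrac\epsilon2g\cdot Dg-\epsilon\Delta_z(g).$$
The two terms containing $j$ add up to at least $-\frac\epsilon2\bar Dg\cdot\bar G\bar Dg$. Uniformly over the averages,
$$|\bar Dg\cdot\bar G\bar Dg-Dg\cdot GDg|\le C\eta^{-1}\big[\Delta_z(g)+\Delta_z(GDg)+r/\eta\big],$$
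and the right side has mean at most $C\delta/\eta^2=C\eta$. Hence the local minimum
$$\Phi_z(g)=\min_{x\in B(z,2r_0)}\big[W(x+\sqrt\epsilon g)+V(x)\big]$$
satisfies
$$\mathbb E_g\Phi_z\ge\mathbb E_g\inf_{\mathcal M}\big[H+\sqrt\epsilon\,g\cdot\nabla W\big]+\tfrac\epsilon2(\mathrm{tr}\,D-\mathrm{tr}\,D^2G)-C\eta\epsilon-o(1).\tag{18}$$

For the linear field we use the trial points $x=y-\sqrt s\,Gg\in B(z,r)$, with $y\in\mathcal M$. The change in $H(x)+\sqrt s\,g\cdot x$ is $-s\,g\cdot Gg+\frac s2Gg\cdot\bar AGg$. Since $GAG=G$, the same error estimate gives
$$\mathbb E_g\inf_{y\in\mathcal M}\big[H(y)+\sqrt s\,g\cdot y\big]\ge\mathbb E_g\min_{x\in B(z,r)}\big[H(x)+\sqrt s\,g\cdot x\big]+\tfrac s2\mathrm{tr}\,G-C\eta\epsilon-o(1).\tag{19}$$
Combining (15)–(19), we find
$$\mathbb E_g\Phi_z\ge E_N+\tfrac\epsilon2\big[\mathrm{tr}\,D-\mathrm{tr}\,D^2P^{-1}-bu\big]-C\eta^{1/3}\epsilon-o(1).$$
The bracket equals
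$$u\,\mathrm{tr}\,DP^{-1}-u\,\mathrm{tr}\,D^2P^{-2}=u^2\,\mathrm{tr}\,DP^{-2}.$$
This is bounded below independently of $\eta$, because $u\ge c$. We fix $\eta$ so small that $\mathbb E_g\Phi_z\ge E_N+2c_0\epsilon$ for a constant $c_0>0$. As $\Phi_z$ is $C\sqrt\epsilon$-Lipschitz in $g$, there is $c_0'>0$ with
$$\mathbb P_g(\Phi_z\le E_N+c_0\epsilon)\le e^{-2c_0'\epsilon N}.\tag{20}$$

*Step 4. Conclusion.* Put $\Phi(y)=\min_x[W(x+y)+V(x)]$, and let $x^*$ be a minimizer for $y=\sqrt\epsilon g$. The increments of $V$ and the field $\zeta$ are jointly stationary. Therefore $\Phi(\sqrt\epsilon g)$ and $\Phi(2\sqrt\epsilon g)$ are both $E_N+o(1)$ in probability. Bounding a second difference of $W$ by (W1), we get with high probability
$$H(x^*)\le2\Phi(\sqrt\epsilon g)-\Phi(2\sqrt\epsilon g)+C\epsilon\le E_N+C'\epsilon .$$
Lemma 3, with $\delta/2$ in place of $\delta$, applies to the translated landscape. Also $|\nabla H(x^*)|\le C\sqrt\epsilon$. If $r_0$ was chosen small enough, equicontinuity of $D$ and $\zeta$ shows that every $z\in\mathcal Z$ within $2r_0$ of $x^*$ is admissible.

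Suppose that $S_{C'\epsilon}$ has no $r_0$-separated subset with $e^{c_0'\epsilon N}$ or more points. Then it is covered by at most that many balls $B(z,2r_0)$, $z\in\mathcal Z$, chosen independently of $g$. By (20), with high conditional probability $\Phi_z>E_N+c_0\epsilon$ for all the admissible ones. But with high probability $x^*$ lies in an admissible one, and there $\Phi_z=E_N+o(1)$. The supposition therefore has probability tending to zero. Taking $t=C'\epsilon$ finishes the proof. ∎

### 2.4 A family of tilts chosen from a noisy observation

We now begin the proof of Theorem 1. We shall fix a large integer $L$, and then a small $\gamma_0$ depending on $L$ and $\alpha$. The energy scale $\gamma\le\gamma_0$ is specified below. In Sections 2.4 and 2.5, the constants $c$, $C$ and their numbered versions depend on neither $L$ nor $\gamma$. Put
$$a=\gamma/\sqrt L,\qquad\epsilon=C_0La=C_0\sqrt L\,\gamma,\qquad\beta=\gamma/L^7,\tag{21}$$
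where $C_0$ is fixed after (23). Let $\mathcal X$ be a finite $\beta$-net of $B_R$ lying on at most $C/\beta$ spheres about the origin.

*The innermost shell.* We first place many almost optimal points at nearly the smallest possible radius. The function
$$E_N(\theta)=\mathbb E\min_{B_R}\big(H(x)+\theta|x|^2\big)$$
is concave. Its right derivative $q(\theta)$ is nonincreasing and lies in $[0,R^2]$. So one of the values $\gamma=\gamma_0(2L^2)^{-i}$, $1\le i\le\lceil L^2R^2\rceil$, satisfies
$$q(\gamma)-q(2L^2\gamma)\le L^{-2}.$$
This value may depend on $N$, and we work along a subsequence on which it is constant. Write $\theta=L^2\gamma$ and $q=q(\gamma)$.

Adding $\theta|x|^2$ to $W$ moves $x_g$ by $O(\theta)$. By equicontinuity, Proposition 4 applies to this confinement with constants that are uniform for small $\theta$. With high probability we obtain an $r_0$-separated set of at least $e^{c_1\gamma N}$ points satisfying
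$$H(x)+\theta|x|^2\le E_N(\theta)+\gamma .$$
Also with high probability, $H(x)+\theta'|x|^2\ge E_N(\theta')-\gamma$ on $B_R$ for each $\theta'\in\{0,\gamma,\theta,2\theta\}$.

Subtracting the inequalities for $\theta'=\gamma$ and $\theta'=2\theta$, and using concavity, shows that the separated points obey $\big||x|^2-q\big|\le3/L^2$. Since $E_N(\theta)\le E_N+R^2\gamma+\theta q$, they belong to $S_{C\gamma}$. The inequality for $\theta'=\theta$ shows that every $x\in S_t$ obeys $|x|^2\ge q-(2+t/\gamma)/L^2$.

*The width of the sublevel sets.* Define the nonnegative random variable
$$Y=\mathbb E_g\max_{x\in B_R}\big[\sqrt\epsilon\,g\cdot x-H(x)+\min_{B_R}H\big].$$
On $B_R$ the increment variances of $V$ are at least $c|x-y|^2/N$. Comparing $g\cdot x$ with an independent copy of $V$, we get
$$\mathbb EY\le\mathbb E\min_{B_R}(W+V)-\mathbb E\min_{B_R}\big(W+\sqrt{1+C\epsilon}\,V\big)\le C\epsilon .$$
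Thus $Y\le C\epsilon$ with probability at least $3/4$, after increasing $C$.

We move the separated points to $\mathcal X$ and apply the pigeonhole principle to their radii. This gives a deterministic radius $R_1$ and an event $\mathcal G$, determined by $V$, of probability at least $c\beta$. Let $\mathcal X_1$ be the part of $\mathcal X$ of radius $R_1$, and put $\sigma=c_1\gamma/2$. On $\mathcal G$:

- the bounds on $H$ and $V$ in (7) hold, $\min H\ge E_N-\gamma$, and $Y\le C\epsilon$;
- $\mathcal X_1\cap S_{C\gamma}$ contains at least $e^{\sigma N}$ points at mutual distances at least $3r_0/4$;
- for every $t\ge0$,
$$|x|^2\ge R_1^2-C(1+t/\gamma)/L^2\qquad\text{for all }x\in S_t.\tag{22}$$

In particular $R_1\ge3r_0/8$.

*The observation.* Let $\nu_0$ be the normalized restriction of $\nu$ to an interval $[\tau_1,\tau_2]\subset(0,\infty)$ of positive mass, and put
$$k(x,y)=\int e^{-\tau|x-y|^2/2}\,\nu_0(d\tau).$$
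Let $Z_1$ be a centered Gaussian field on $\mathcal X_1$, independent of $V$, with
$$\mathbb EZ_1(y)Z_1(y')=\frac a{NL}\,k(y,y')\sum_{\ell=L}^{4L}\Big(\frac{y\cdot y'}{R_1^2}\Big)^\ell .\tag{23}$$
Its variance is at most $4a/N$. We fix $C_0$ so that, for any radius at least $r_0/4$, the increment variances of $2Z_1$ are at most $\epsilon|y-y'|^2/N$. The observation is the finite Gaussian vector $O_1=(H+Z_1)|_{\mathcal X_1}$.

On $\mathcal G$, comparison with $\sqrt\epsilon\,g\cdot y$ and concentration give $2|Z_1|\le H-E_N+C\epsilon$ throughout $\mathcal X_1$, with high conditional probability. Hence, for a suitable $C_1$, the set $T_1=\{O_1\le E_N+C_1\epsilon\}$ satisfies
$$S_\epsilon\cap\mathcal X_1\subset T_1\subset S_{C\epsilon},\qquad w(T_1)\le C\sqrt\epsilon.\tag{24}$$
The last bound follows from $Y\le C\epsilon$.

Choose a maximal $r_0/16$-separated subset of $T_1$, as a function of $O_1$. When (24) holds, Sudakov's minoration bounds its size by $e^{C\epsilon N}$. For each of its points $z$, let $M_z$ be the minimum of $H$ on $\mathcal X_1\cap B(z,r_0/16)$. Given $O_1$, the field $H|_{\mathcal X_1}$ is Gaussian with variances at most $4a/N$. A union bound therefore gives, with high probability and for all these $z$,
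$$\big|M_z-\mathbb E[M_z\mid O_1]\big|\le C\sqrt{a\epsilon}\le C\gamma .$$
We retain the points with $\mathbb E[M_z\mid O_1]\le E_N+C_2\gamma$, where $C_2$ is large. Outside a subset of $\mathcal G$ of vanishing probability, two things then hold. The retained points contain an $r_0/2$-separated set $\mathcal I$ of size at least $e^{\sigma N}$, and every retained point has $M_z\le E_N+2C_2\gamma$. We choose $\mathcal I$ as a function of $O_1$.

*The tilts.* Choose a ball $B(m,\varrho)$ maximizing
$$\frac1N\ln|\mathcal I\cap B(m,\varrho)|-\frac{\sigma\varrho^2}{2R^2}.$$
It is the smallest ball containing some subset of $\mathcal I$, so $|m|\le R$ and $\varrho\le R$. The maximum is at least $\sigma/2$, so the ball contains two points of $\mathcal I$, and $\varrho\ge r_0/4$.

By maximality, a ball of squared radius $\varrho^2-t^2$ contains at most a fraction $e^{-\sigma t^2N/2R^2}$ of $\mathcal I\cap B(m,\varrho)$. In particular, at least half of these points have $|z-m|\ge\varrho/2$. Let $\pi$ be the uniform law on the corresponding vectors $v=z-m$. If no set $\mathcal I$ exists, put $\pi=0$. Both $\pi$ and $m$ are functions of $O_1$, and only finitely many vectors $v$ can ever occur.

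For a unit vector $n$, the cap $\{z\in B(m,\varrho):(z-m)\cdot n\ge t\}$ lies in a ball of squared radius $\varrho^2-t^2$. With $s_0=r_0^2/256$, it follows that
$$\pi\{v:\ v\cdot(x-m)\ge s_0/2\}\le e^{-c_2\gamma N}\qquad\text{for every }x\in B_R.\tag{25}$$

Finally, put $\Gamma_v(x)=-\lambda\,v\cdot x$ with $\lambda=C_3\gamma$. Let $x_v$ be the almost surely unique minimizer of $H+\Gamma_v$ on $\mathcal X$. Compare it with the point $y$ that attains $M_z$, for which $v\cdot(y-m)\ge|v|^2/2\ge2s_0$. For $C_3=(2C_2+1)/s_0$ we obtain
$$v\cdot(x_v-m)\ge s_0,\qquad x_v\in S_{C\gamma}\subset S_\epsilon,\qquad R_1\le(1+1/L)|x_v|.\tag{26}$$
The last assertion follows from (22) when $L$ is large.

Give pairs (sample, $v$) the measure $\mathbf M(\cdot)=\sum_v\mathbb E[\pi(v)\mathbf 1_{\cdot}]$, whose total mass is at most one. A second use of the pigeonhole principle gives a deterministic radius $R_2\ge R_1/(1+1/L)$ such that
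$$\mathbf M\big(\mathcal G\text{ and (26) hold, and }|x_v|=R_2\big)\ge c\beta^2.\tag{27}$$
On the corresponding part $\mathcal X_2$ of the net, define a further independent noise $Z_2$, an observation $O_2$ and a set $T_2$ exactly as before. The analogue of (24) holds for $T_2$.

### 2.5 Planting a well, and the count of minima

Define the polynomials
$$Q(\rho)=\frac1L\sum_{\ell=L}^{2L-1}\rho^\ell,\qquad p(\rho)=1-(1-Q(\rho))^2 .$$
Then $p\le1$, $p(1)=1$, and $|p(\rho)|\le3|\rho|^L$ for $|\rho|\le1$. For $x\in\mathcal X_2$ and $d=\gamma/L^2$ put
$$K_x(y)=k(x,y)\,p\Big(\frac{x\cdot y}{R_2^2}\Big),\qquad\phi_{v,x}=(\Gamma_v-\Gamma_v(x))K_x,\qquad\psi_{v,x}=\phi_{v,x}-dK_x.\tag{28}$$
Near $x$, the function $\phi_{v,x}$ reproduces the tilt, and $-dK_x$ adds a shallow well. For $x,x'\in\mathcal X_2$ we have
$$K_x(x')=K_{x'}(x)\le1,\qquad\phi_{v,x}(x')=-\phi_{v,x'}(x).\tag{29}$$

A function $\psi$ acts on the sample $\omega=(V,Z_1,Z_2)$ by the shift $\hat\psi=(\psi,-\psi|_{\mathcal X_1},-\psi|_{\mathcal X_2})$. This shift does not change $O_1$ or $O_2$, and hence does not change $\pi$ or $m$. Let $\|\psi\|$ be its Cameron–Martin norm, and let $\Lambda(\psi)$ be the associated Gaussian linear functional, of variance $\|\psi\|^2$. For an event $\mathcal A$, the Cameron–Martin formula reads
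$$\mathbb E\big[\pi(v)\mathbf 1_{\mathcal A+\hat\psi}\big]=\mathbb E\big[\pi(v)\mathbf 1_{\mathcal A}\,e^{-\Lambda(\psi)-\|\psi\|^2/2}\big].\tag{30}$$
The covariance of $\Lambda(\psi)$ with $O_i(y)$ is $\psi(y)-\psi(y)=0$. These functionals are therefore independent of $(O_1,O_2)$. Appendix C shows that, if $\gamma_0$ is small enough given $L$,
$$\|\phi_{v,x}\|^2\le\frac{CN\lambda^2}{La}\le\frac{CN\gamma}{\sqrt L},\qquad\|K_x\|^2\le\frac{CN}a,\qquad\|K_x-K_{x'}\|^2\le\frac{CNL}a|x-x'|^2.\tag{31}$$

For fixed $v$, consider the samples for which the minimizer $x_v$ is unique and lies in $\mathcal X_2$. On them define the planting map
$$\Theta_v\omega=\omega+\hat\psi_{v,x_v(\omega)} .$$

**Lemma 5.** *The map $\Theta_v$ is injective. So is the map $\omega\mapsto\omega-\hat\phi_{v,x_v(\omega)}$.*

**Proof.** Suppose that two samples, with landscapes $H,H'$ and minimizers $x,x'$, have the same image. If $x=x'$ the samples coincide. Otherwise, adding the two strict minimality inequalities cancels the tilt and gives
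$$(H-H')(x')-(H-H')(x)>0 .$$
For $\Theta_v$ we have $H-H'=\psi_{v,x'}-\psi_{v,x}$. By (29), the left side is then $-2d(1-K_x(x'))\le0$. For the second map it is zero. Both cases are impossible. ∎

**Lemma 6.** *On the event in (27), outside a set of $\mathbf M$-measure $o(1)$,*
$$\Lambda(\psi_{v,x_v})+\tfrac12\|\psi_{v,x_v}\|^2\le CN\gamma/\sqrt L.\tag{32}$$

**Proof.** The norm is bounded by (31). Apply (30) to the second map of Lemma 5, separately for each value of $x_v$. The images are disjoint, so summing over $x_v$ and $v$ gives
$$\int_{\{x_v\in\mathcal X_2\}}\exp\big(\Lambda(\phi_{v,x_v})-\tfrac12\|\phi_{v,x_v}\|^2\big)\,d\mathbf M\le1 .$$
By Markov's inequality, $\Lambda(\phi_{v,x_v})\le\frac12\|\phi_{v,x_v}\|^2+\sqrt N$ outside a set of measure $e^{-\sqrt N}$.

For the remaining term we may assume, by (24) and (26), that $x_v\in T_2$ and $w(T_2)\le C\sqrt\epsilon$. The field $x\mapsto\Lambda(K_x)$ is independent of $T_2$. By (31), the Sudakov–Fernique inequality and concentration, with high probability
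$$\max_{x\in T_2}|\Lambda(K_x)|\le CN\sqrt{L/a}\,\sqrt\epsilon\le CNL .$$
After multiplication by $d$ this is at most $CN\gamma/L$. ∎

Put $r_*=d/(2\lambda R)$, which is a constant multiple of $L^{-2}$. Call $x\in B_{R-1}$ a *well of depth $h$* of a landscape if the landscape exceeds its value at $x$ by at least $h$ everywhere on the sphere $|y-x|=r_*$.

**Lemma 7.** *There is $c_3>0$ such that, with $h=c_3\gamma/L^6$ and $L$ large, the following holds on the event in (27). The point $x=x_v$ is a well of depth $4h$ of $\tilde H=H+\psi_{v,x}$, and $\tilde H(x)\le E_N+C\gamma$.*

**Proof.** Since $x$ minimizes $H+\Gamma_v$ on the net, it minimizes it on $B_R$ up to an error $C\beta$. Therefore
$$\tilde H(y)-\tilde H(x)\ge\big(1-K_x(y)\big)\big(d-\Gamma_v(y)+\Gamma_v(x)\big)-C\beta .$$
For $|y-x|=r_*$, the first factor is at least $1-k(x,y)\ge cr_*^2$ and the second is at least $d/2$. The error $C\beta=C\gamma/L^7$ is negligible for large $L$. The energy bound follows from (26). ∎

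**Proof of Theorem 1.** Put $r_1=s_0/(2R)$. Let $\gamma_*$ be the smallest of the finitely many possible values of $\gamma$, and let $h_*=c_3\gamma_*/L^6$. Let $\mathcal W$ be the event that $H$ has an $r_1$-separated set of at least $e^{c_2\gamma_*N/2}$ wells of depth $3h_*$, all with energy at most $E_N+\alpha/4$. We first show that
$$\liminf_{N\to\infty}\mathbb P(\mathcal W)>0.\tag{33}$$

Suppose instead that $\mathbb P(\mathcal W)\to0$ along a subsequence, on which we may take $\gamma$ constant. Let $\Omega_v$ be the set of samples outside $\mathcal W$ for which $x_v$ is unique, the event in (27) occurs, and (32) holds. Then $\sum_v\mathbb E[\pi(v)\mathbf 1_{\Omega_v}]\ge c\beta^2$. By Lemma 5 and (30),
$$\mathbb E\sum_v\pi(v)\mathbf 1_{\Theta_v\Omega_v}\ge c\beta^2e^{-CN\gamma/\sqrt L}.$$
So there is a single sample $\tilde\omega$, with landscape $\tilde H$, for which the set $\mathcal J=\{v:\tilde\omega\in\Theta_v\Omega_v\}$ has at least this $\pi$-measure.

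For $v\in\mathcal J$ let $\omega_v\in\Omega_v$ be the preimage of $\tilde\omega$, and let $x_v$ be its tilted minimizer. All the samples $\omega_v$ have the same $\pi$ and $m$ as $\tilde\omega$. By Lemma 7, all the points $x_v$ are wells of depth $4h$ of the same landscape $\tilde H$.

If $x_v$ lies within $r_1$ of a point $x\in B_R$, then (26) gives $v\cdot(x-m)\ge s_0/2$. By (25), such $v$ have total $\pi$-measure at most $e^{-c_2\gamma N}$. We take $L$ so large that $C/\sqrt L\le c_2/4$. A maximal $r_1$-separated subset of the points $x_v$ then has at least $e^{c_2\gamma N/2}+2$ elements.

Fix one of them, $x=x_v$, and undo its planting. The landscape of $\omega_v$ is $\tilde H-\psi_{v,x}$. Discard $x$, and also the at most one point within $r_1/3$ of $-x$. Each remaining point $x'$ has radius $R_2$ and is at distance at least $r_1/3$ from both $x$ and $-x$. For large $L$ we therefore have $|x\cdot y|/R_2^2\le1-c$ on $B(x',r_*)$, and there
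$$|\psi_{v,x}(y)|\le C\gamma(1-c)^L\le h/2 .$$
All the remaining points are thus wells of depth $3h$ for $\omega_v$. Their energies are at most $E_N+C\gamma\le E_N+\alpha/4$. This means that $\omega_v\in\mathcal W$, contrary to the definition of $\Omega_v$. We have proved (33).

On $B_R$, a Cameron–Martin shift of $V$ of norm $t\sqrt N$ has supremum norm at most $Ct$. By (33) and Borell's inequality, with probability exponentially close to one $H$ is uniformly within $h_*$, on $B_R$, of a landscape in $\mathcal W$. The wells of that landscape are wells of depth $h_*$ of $H$, so each of the corresponding balls contains a local minimum of $H$ in its interior.

Since $r_*<r_1/4$, these minima are $r_1/2$-separated. A path joining two of them crosses the boundaries of both balls, and so rises at least $h_*$ above both endpoints. Their energies are at most $E_N+\alpha/2$, while $\min H\ge E_N-\alpha/2$ with probability exponentially close to one. Restoring the original units gives the theorem. ∎

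## 3. Conclusions and open questions

Under (2), (W1) and (W2), the inequality $\liminf\kappa_N>1$ forces a typical landscape to have exponentially many minima, separated by extensive barriers and close to the ground state. For the radial, quadratic and separable classes of Section 1, the opposite strict inequality leaves a single stationary point. In the radial class, the replica symmetry breaking condition (3) is thus the exact threshold for typical samples as well as for the mean.

Several questions remain open. Our lower bound on the quenched complexity is far from sharp, and it gives no critical exponent. The quadratic and cubic laws of [1, 8] concern the annealed complexities, whereas [13] predicts a cubic law for the typical total count in a parabolic well. We do not know the threshold for a general convex confinement when (5) fails, since regions of atypical curvature may then produce minima while $\kappa_N<1$. Finally, it would be interesting to carry the planting argument over to free energy landscapes at positive temperature.

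## APPENDICES

## A. The three basic classes of confinement

We use the units of Section 2.1. Property (W1) is immediate in each case.

*Quadratic.* Here $D$ is constant, so (W2) is trivial. Inequality (5) follows from $\ln(1+t)\le t$.

*Separable.* For $|x-z|\le r$, the matrix $D(x)-D(z)$ is diagonal, with entries $\delta_i$ satisfying $|\delta_i|\le C$ and $\sum\delta_i^2\le CNr^2$. Hence
$$|(D(x)-D(z))g|^2\le\Big(\sum\delta_i^4\Big)^{1/2}\Big(\sum g_i^4\Big)^{1/2}\le Cr\Big(N\sum g_i^4\Big)^{1/2},$$
which gives (W2). The diagonal entries of $D(x_g)$ are independent, so (5) follows from $\sqrt{1+t}\le1+t/2$.

*Radial.* With $q=|x|^2$ we have $D=\mu(q)I+U''(q/2)xx^T$. This is uniformly continuous in operator norm on balls, uniformly in $N$, which gives (W2).

The point $x_g$ satisfies $q\mu(q)^2=|f'(0)|\,t$, where $t=|g|^2$, and the left side increases strictly with $q$. Let $q_0$ be the solution for $t=1$. Then
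$$\kappa_N\to\kappa=\mu(q_0)^{-2}=q_0/|f'(0)| .$$
Thus $\kappa>1$ if and only if $q_0>|f'(0)|$, that is, if and only if $\mu(|f'(0)|)<1$. This is (3).

For $t\ge1$ we have $\mu(q)^{-2}\le\kappa$. For $t<1$ we have $\mu(q)^{-2}=q/(|f'(0)|t)\le\kappa/t$. Since $D\succeq\mu(q)I$, Laplace's method for the law of $t$ bounds the exponential rate of the left side of (5) by
$$\frac12\sup_{t>0}\Big[\ln\Big(1+\frac{s\kappa}{\min(t,1)}\Big)+\ln t-t+1\Big]\le\frac{s\kappa}2 .$$
The estimate is uniform in $s$, because $N^{-1}$ times the logarithm of the left side of (5) is uniformly Lipschitz in $s$.

## B. Estimates for deformed GOE matrices

Let $\mu_0\preceq D\preceq C$, and let $X$ be the GOE matrix in (6). We use the following known facts.

For $\mathrm{Im}\,\xi>0$, the equations
$$m=\mathrm{tr}(D-\omega)^{-1},\qquad\omega=\xi+m$$
have a unique solution with $\mathrm{Im}\,m>0$. The function $m$ is the Stieltjes transform of the density $\rho$ of the free convolution of the spectral law of $D$ with the semicircle law. For $J\in\{I,D^2\}$, the function $\mathrm{tr}\,J(D-\omega)^{-1}$ is the Stieltjes transform of a density $\rho_J\le\|J\|\rho$. The deformed semicircle law [27, 28] states that
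$$\mathbb E\,\mathrm{tr}\,J\varphi(D+X)=\int\varphi\,\rho_J+o(1),$$
uniformly in $D$ and in functions $\varphi$ with a bounded Lipschitz constant. By Gaussian concentration, these traces are sub-Gaussian with variance parameter $O(N^{-2})$.

By Biane's results [29], $\rho$ is bounded and Hölder continuous of exponent $1/3$, with universal constants. If $\mathrm{tr}\,D^{-2}>1$, the left endpoint of its support is $-\zeta_c(D)$. In that case, for $\zeta\ge\zeta_c$, we have $\omega(-\zeta)=-u$, where $u$ is the largest solution of $u+\mathrm{tr}(D+u)^{-1}=\zeta$.

The first lemma is the upper-bound half of the calculation in [8], in a form that is uniform in $D$.

**Lemma B1.** *For $\eta\in(0,1)$ there is $\zeta_*=\zeta_*(D,\eta)$ such that, uniformly in $D$ and $\zeta\in\mathbb R$,*
$$\frac{e^{-N\zeta^2/2}}{\det D}\big[\mathbb E\det(D+\zeta+X)^2\big]^{1/2}\le\exp N\Big[\Sigma(D)+2\eta-\frac{(\zeta-\zeta_*)^2}4+o(1)\Big].$$
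*If $\mathrm{tr}\,D^{-2}\le1-c$, then $\zeta_*=\mathrm{tr}\,D^{-1}+O(\eta)$.*

**Proof.** Put $\xi=-\zeta+i\eta$, and bound $\ln|t+\zeta|$ by the Lipschitz function $\ln|t-\xi|$. The facts above bound the left side by $e^{N\Psi(\zeta)+o(N)}$, where
$$\Psi(\zeta)=\int\ln|t-\xi|\,\rho(t)\,dt-\frac{\zeta^2}2-\mathrm{tr}\ln D .$$
We have $\Psi'=\mathrm{Re}\,\omega$ and $\Psi''=-\mathrm{Re}\,[1-\mathrm{tr}(D-\omega)^{-2}]^{-1}$. Since $\mathrm{tr}|D-\omega|^{-2}=\mathrm{Im}\,m/\mathrm{Im}\,\omega<1$, it follows that $\Psi''\le-1/2$ and $|m|\le1$.

At the maximizer $\zeta_*$ we have $\omega=iy$ and $m=\zeta_*+i(y-\eta)$, with $y\le2$. We use the identity
$$\int\ln|t-\xi|\,\rho(t)\,dt=\mathrm{tr}\ln|D-\omega|+\tfrac12\mathrm{Re}\,m^2,$$
whose two sides have the same derivative and agree at infinity. It gives
$$\Psi(\zeta_*)=\tfrac12\mathrm{tr}\ln(1+y^2D^{-2})-\tfrac12(y-\eta)^2\le\Sigma(D)+2\eta .$$
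Finally, $y-\eta=y\,\mathrm{tr}(D^2+y^2)^{-1}$. If $\mathrm{tr}\,D^{-2}\le1-c$, this forces $y\le\eta/c$. Then $\zeta_*=\mathrm{tr}\,D(D^2+y^2)^{-1}$ has the stated form. ∎

**Lemma B2.** *Suppose that $\mathrm{tr}\,D^{-2}\ge1+c$. Fix $\delta>0$ and $\eta\in(0,1)$. Each of the following holds for large $N$ with probability at least $1-e^{-c'N^2}$, uniformly in $D$ and $\zeta$.*

*(a) The smallest eigenvalue of $D+X$ is less than $-\zeta_c+\delta$.*

*(b) Let $\zeta_c-\eta\le\zeta\le C$, let $A=D+\zeta+X$, and let $u$ be the largest solution of $u+\mathrm{tr}(D+u)^{-1}=\max(\zeta,\zeta_c)$. Then for $J\in\{I,D^2\}$,*
$$\big|\mathrm{tr}\,JA^{-1}\mathbf 1_{A>\eta}-\mathrm{tr}\,J(D+u)^{-1}\big|\le C\eta^{1/3}.$$

**Proof.** The possible spectral laws of $D$ lie in a weakly compact set, on which the free convolution and $\zeta_c$ are continuous. So the mass of $\rho$ below $-\zeta_c+\delta/2$ is bounded away from zero. Concentration gives (a).

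For (b), approximate $t^{-1}\mathbf 1_{t>\eta}$ from above and below by Lipschitz functions. This replaces the first trace, with arbitrarily small error, by
$$\int_{t+\zeta>\eta}\frac{\rho_J(t)}{t+\zeta}\,dt .$$
The second trace equals $\int\rho_J(t)\,(t+\max(\zeta,\zeta_c))^{-1}dt$. Since $\rho_J(t)\le C(t+\zeta_c)_+^{1/3}$, the difference is at most
$$C\int_0^{2\eta}t^{1/3}(t^{-1}+\eta^{-1})\,dt+C\eta\int_{2\eta}^\infty t^{-5/3}\,dt\le C\eta^{1/3}.\qquad∎$$

The last lemma combines the comparison bound for extreme eigenvalues [30] with averaging over orthogonal vectors. Subag [22] used the latter device to obtain uniform concentration.

**Lemma B3.** *Let $\mathcal P$ be a family of symmetric matrices lying between two positive multiples of $I$, and put $\chi=\mathbb E\sup_{P\in\mathcal P}g\cdot P^{-1}g$. Let $\delta>0$ and $1\le n\le N$. With probability at least $1-e^{-nN\delta^2/4}$, there is a subspace $F$ of dimension less than $n$ such that*
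$$j\cdot(X+P+\chi+\delta)j\ge0\qquad\text{for all }j\perp F\text{ and }P\in\mathcal P .$$

**Proof.** On the unit sphere, the increment variances of $j\cdot Xj$ are at most those of $2g\cdot j$. Hence
$$\mathbb E\inf_{j,P}j\cdot(X+P)j\ge\mathbb E\inf_{j,P}\big[2g\cdot j+j\cdot Pj\big]\ge-\chi .$$
Consider the infimum of $n^{-1}\sum_ij_i\cdot(X+P_i)j_i$ over orthonormal $j_1,\dots,j_n$ and $P_i\in\mathcal P$. Its mean is at least $-\chi$, and each variable in it has variance $2/(nN)$. So it is at least $-\chi-\delta$ with the stated probability. On this event, choose mutually orthogonal unit vectors violating the conclusion, for as long as possible. The process stops before $n$ have been chosen, and we take $F$ to be their span. ∎

## C. The Cameron–Martin norms of the planted functions

We prove (31). The squared norm of a shift is the sum of the squared norms of its three components.

*The noises.* Write $p(\rho)=\sum p_\ell\rho^\ell$. The coefficients vanish outside $L\le\ell\le4L-2$ and are $O(1/L)$. Their successive differences are $O(L^{-2})$, apart from two that are $O(1/L)$. Therefore
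$$\sum_\ell p_\ell^2\le C/L,\qquad\sum_\ell(p_\ell-p_{\ell-1})^2\le C/L^2.\tag{34}$$

For a product of reproducing kernels, the norm of a product of functions is at most the product of their norms. Restriction to a subset does not increase norms [31]. The function $k(x,\cdot)$ has norm one for the kernel $k$. Let $y\in\mathcal X_i$ and $\hat y=y/R_i$. By (23), for symmetric tensors $t_\ell$ we thus have
$$\Big\|k(x,y)\sum_{\ell=L}^{4L}\langle t_\ell,\hat y^{\otimes\ell}\rangle\Big\|_{Z_i}^2\le\frac{NL}a\sum_\ell|t_\ell|^2.\tag{35}$$

Put $\hat x=x/R_2$ and $\rho=x\cdot y/R_2^2=(R_i/R_2)\,\hat x\cdot\hat y$. All the powers $(R_i/R_2)^\ell$ that occur are at most $(1+1/L)^{4L}\le e^4$. This is the reason for working in the innermost shell.

Let $v^\perp$ be the part of $v$ orthogonal to $x$. Then
$$\phi_{v,x}(y)=-\lambda\,k(x,y)\big[(v^\perp\cdot y)\,p(\rho)+(v\cdot x)(\rho-1)\,p(\rho)\big].$$
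The symmetrization of $v^\perp\otimes\hat x^{\otimes\ell}$ has squared norm $|v^\perp|^2/(\ell+1)$. The coefficients of $(\rho-1)p(\rho)$ are $p_{\ell-1}-p_\ell$. By (34), both terms in the bracket have $\sum|t_\ell|^2\le C/L^2$. So (35) gives $\|\phi_{v,x}\|_{Z_i}^2\le CN\lambda^2/(La)$. In the same way, $\|K_x\|_{Z_i}^2\le CN/a$.

Now differentiate $K_x$ along a unit-speed great circle of the sphere of radius $R_2$. The derivative of $k(x,\cdot)$ has norm at most $\sqrt{\tau_2}$, and that of $\hat x^{\otimes\ell}$ has norm $\sqrt\ell/R_2$. The derivative of $K_x$ therefore has squared norm at most $CNL/a$. Integration along the circle gives the third bound in (31) for the noises.

*The disorder.* The field $V$ contains an independent summand $V_0-V_0(0)$, where $V_0$ has covariance $ck/N$. All our functions vanish at the origin, because $p(0)=0$. Their squared norms for $V$ are hence at most $CN$ times their squared norms for $k$.

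For the kernel $e^{-\tau|y-y'|^2/2}$, translation invariance and the power series of $e^{\tau y\cdot y'}$ give
$$\Big\|e^{-\tau|y-x|^2/2}\prod_{i=1}^na_i\cdot(y-x)\Big\|^2\le n!\,\tau^{-n}\prod_{i=1}^n|a_i|^2 .$$
The squared $k$-norm of a $\nu_0$-average of such functions is at most the average of their squared norms. Each of $K_x$, its derivative along the sphere, and $\phi_{v,x}/\lambda$ is an average of linear combinations of such functions. The number of terms and the coefficients are bounded in terms of $L$, and $n\le4L$. Their squared norms for $V$ are thus at most $C_LN$, with $C_L$ independent of $\gamma$. We choose $\gamma_0$ so small that $LaC_L\le1$. These contributions are then absorbed in the bounds already obtained, which proves (31). ∎

## References

[1] Y. V. Fyodorov and I. Williams, Replica symmetry breaking condition exposed by random matrix calculation of landscape complexity, *J. Stat. Phys.* **129** (2007); arXiv:cond-mat/0702601.

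[2] Y. V. Fyodorov, Complexity of random energy landscapes, glass transition, and absolute value of the spectral determinant of random matrices, *Phys. Rev. Lett.* **92**, 240601 (2004).

[3] A. J. Bray and D. S. Dean, The statistics of critical points of Gaussian fields on large-dimensional spaces, arXiv:cond-mat/0611023.

[4] Y. V. Fyodorov and C. Nadal, Critical behavior of the number of minima of a random landscape at the glass transition point and the Tracy–Widom distribution, *Phys. Rev. Lett.* **109**, 167203 (2012).

[5] Y. V. Fyodorov, High-dimensional random fields and random matrix theory, arXiv:1307.2379.

[6] A. Auffinger and Q. Zeng, Complexity of Gaussian random fields with isotropic increments, *Comm. Math. Phys.* **402** (2023); and its sequel on given indices, arXiv:2206.13834.

[7] H. Xu and Q. Zeng, Hessian spectrum at the global minimum and topology trivialization of locally isotropic Gaussian random fields, arXiv:2210.15254.

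[8] G. Ben Arous, P. Bourgade and B. McKenna, Landscape complexity beyond invariance and the elastic manifold, arXiv:2105.05051.

[9] W.-K. Chen, T.-L. Lu and A. Sen, Complexity of the $p$-spin Hamiltonian with a non-rotationally invariant potential, arXiv:2602.11036.

[10] G. Ben Arous and P. Kivimae, The Larkin mass and replica symmetry breaking in the elastic manifold, arXiv:2410.22601.

[11] E. Subag, The complexity of spherical $p$-spin models: a second moment approach, *Ann. Probab.* **45** (2017); arXiv:1504.02251.

[12] D. Belius and M. A. Schmidt, Complexity of local maxima of given radial derivative for mixed $p$-spin Hamiltonians, arXiv:2207.14361.

[13] B. Lacroix-A-Chez-Toine, P. Le Doussal and V. Ros, Typical number and stability of equilibria in large non-reciprocal complex systems, arXiv:2611.08324.

[14] S. Chatterjee, Disorder chaos and multiple valleys in spin glasses, arXiv:0907.3381.

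[15] J. Ding, R. Eldan and A. Zhai, On multiple peaks and moderate deviations for supremum of Gaussian field, arXiv:1311.5592.

[16] W.-K. Chen, M. Handschy and G. Lerman, On the energy landscape of the mixed even $p$-spin model, arXiv:1609.04368.

[17] Y. V. Fyodorov and P. Le Doussal, Hessian spectrum at the global minimum of high-dimensional random landscapes, *J. Phys. A* **51** (2018).

[18] M. Sellke, On marginal stability in low temperature spherical spin glasses, arXiv:2409.15728.

[19] A. I. Larkin, Effect of inhomogeneities on the structure of the mixed state of superconductors, *Sov. Phys. JETP* **31**, 784 (1970).

[20] U. Schulz, J. Villain, E. Brézin and H. Orland, Thermal fluctuations in some random field models, *J. Stat. Phys.* **51**, 1 (1988).

[21] D. Achlioptas and A. Coja-Oghlan, Algorithmic barriers from phase transitions, *Proc. FOCS* (2008).

[22] E. Subag, Free energy landscapes in spherical spin glasses, arXiv:1804.10576.

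[23] B. Huang and M. Sellke, Strong topological trivialization of multi-species spherical spin glasses, arXiv:2308.09677.

[24] R. J. Adler and J. E. Taylor, *Random Fields and Geometry*, Springer (2007).

[25] M. Ledoux, Isoperimetry and Gaussian analysis, in *Lecture Notes in Mathematics* **1648**, Springer (1996).

[26] J.-M. Azaïs and M. Wschebor, *Level Sets and Extrema of Random Processes and Fields*, Wiley (2009).

[27] L. A. Pastur, On the spectrum of random matrices, *Theor. Math. Phys.* **10**, 67 (1972).

[28] L. Erdős, T. Krüger and D. Schröder, Random matrices with slow correlation decay, *Forum Math. Sigma* **7**, e8 (2019).

[29] P. Biane, On the free convolution with a semi-circular distribution, *Indiana Univ. Math. J.* **46**, 705 (1997).

[30] K. R. Davidson and S. J. Szarek, Local operator theory, random matrices and Banach spaces, in *Handbook of the Geometry of Banach Spaces*, Vol. I, North-Holland (2001).

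[31] N. Aronszajn, Theory of reproducing kernels, *Trans. Amer. Math. Soc.* **68**, 337 (1950).
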